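# Repeated Quantified Integer Programs: One Budget Constraint Can Make the Long-Run Value Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartisch, Ederer, Lorenz and Wolf showed that a polyhedral uncertainty set can be removed from a quantified integer program (QIP) in polynomial time. We ask whether this can be done for all horizons at once when one round is repeated $T$ times and the rounds interact only through sums. If the existential player's accumulated constraints have a sufficiently large constant tolerance, the optimal cost per round converges.

With box uncertainty a finite limit is rational and can be computed. With polyhedral uncertainty the finite limits are exactly the lower semicomputable real numbers, and no algorithm approximates them. This already holds when the universal player only picks a number from $\{0,\dots,4\}$ in each round and must keep its average at most $1$. The threshold is sharp: a single universal constraint with at most three possible values per round still gives computable rational limits, while four values give all lower semicomputable reals. Under strict feasibility for both players the limit can be approximated, but testing it for zero remains undecidable.

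## 1 Introduction

A quantified integer program describes a game. An existential player tries to satisfy a linear system at low cost, and a universal player works against him. Hartisch, Ederer, Lorenz and Wolf [7] confined the universal player to a polytope, which can express the rules of a game or a model of the opponent. They then showed that the polytope can be replaced by a box, using indicator variables that detect a violation and penalize it.

Many planning models consist of one round that is repeated. A request arrives, the planner picks one of finitely many responses, and costs and resource consumption add up. A polyhedral uncertainty set then limits the average behavior of the opponent, and the natural quantity to study is the cost per round over a long horizon $T$.

The reduction of [7] applies for each $T$. Its output, however, is no longer a repetition of one round: it ends with a block of indicators whose coefficients grow with $T$. This suggests the following question.

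> Can the polytope be compiled into the round itself, once for all horizons? If not, which long-run values does it create?

It cannot, and we determine the possible values. Allow the existential player a constant tolerance on his accumulated constraints, which removes parity effects. Then the cost per round has a limit $\gamma$, and its finite values are as follows.

| Constraints on the universal player | Finite long-run values | Reference |
|---|---|---|
| bounds only | rational, computable from the input | Theorem 1 |
| one row, at most three values per round | rational, computable from the input | Theorem 2 |
| one row, four values per round | exactly the lower semicomputable reals | Corollary 1 |
| arbitrary rows | exactly the lower semicomputable reals | Corollary 1 |

A real number is *lower semicomputable* if it is the supremum of a computable sequence of rationals. Examples are $\sqrt2$, Euler's number and Chaitin's halting probability.

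The mechanism is that the ratio of remaining budget to remaining time acts as a program counter. By moving this ratio back and forth between $1$ and $2$, the universal player forces her opponent to evaluate a matrix product of her choice. The main task is to show that no other way of spending the budget helps her.

## 2 Previous and Related Work

QIPs go back to Subramani [14], and budget constraints on the adversary were popularized by Bertsimas and Sim [1]. QIPs with polyhedral uncertainty are PSPACE-complete [7]. Chistikov and Haase [3] classified QIPs with a fixed number of alternations. Recent classifications of robust and multistage robust problems are given in [5, 6, 12]. These results concern one explicitly given program. We study the family generated by a single round, a quantified version of $N$-fold integer programming [4].

Our model is also a turn-based relative of approachability [2] and weak approachability [17]. The box case of Theorem 1 is an elementary analogue of Blackwell's criterion for convex targets. Opponents who play in long phases appear in the impossibility result of Mannor, Tsitsiklis and Yu [10].

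Undecidability is known for several neighboring models:

- Madani, Hanks and Condon [9] use hidden states.
- Velner [16] uses a game graph and Boolean combinations of mean-payoff conditions.
- The robot games of Niskanen, Potapov and Reichert [11] have no states, but one lattice point must be hit exactly.

Our games have perfect information, no control states, a convex target and one budget, and their value is unaffected by errors of size $o(T)$. To our knowledge, neither uncomputability nor a description of the possible values was known in this setting.

We borrow three tools: online rounding as in the chairman assignment problem [15], the Davis–Putnam–Robinson–Matiyasevich theorem [18], and the classical encoding of polynomials by matrix products [13]. The form of Corollary 1 is modeled on the theorem of Hochman and Meyerovitch [8] on entropies of shifts of finite type.

We use the game semantics of [7]. A universal move is *legal* if the universal moves made so far can be completed to a point of the uncertainty set. The value of a program is the least worst-case cost of an existential strategy that satisfies all constraints in all legal plays. It is $+\infty$ if no such strategy exists. As in [7], the existential player is "he" and the universal player is "she". We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the all-ones vector.

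## 3 An Extension with Regard to the Horizon

All input data are rational.

**Definition 1 (Round).** *In a round the universal player picks a move $u$ from the set $U$ of integer points of a bounded box. The existential player answers with an integer vector $y$ from a bounded box, subject to local constraints $Dy+Eu\le e$. Every move is assumed to have an answer. The pair causes the load $x=Ay+Bu\in\mathbb Q^{m+1}$, whose coordinate $x_0$ is the cost.*

Let $X_u$ be the finite set of loads available after $u$. Let $\Delta$ be the largest norm of a load.

**Definition 2 (Repeated QIP).** *A repeated QIP consists of a round, a vector $b\in\mathbb Q^m$ and a possibly empty system of universal rows $(A^\forall,b^\forall)$. For a horizon $T\ge1$ and a tolerance $\varepsilon\ge0$, it defines the program with quantifier string $\forall u_1\exists y_1\cdots\forall u_T\exists y_T$, uncertainty set*

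$$\mathcal D_T=\Big\{(u_1,\dots,u_T)\in U^T \;\Big|\; \sum_t A^\forall u_t\le Tb^\forall\Big\},$$

*objective $\sum_t x_{t,0}$, the local constraints of all rounds, and the linking rows*

$$\sum_t x_{t,i}\le Tb_i+\varepsilon\qquad(i=1,\dots,m).\tag{1}$$

*Its value is denoted by $v_T(\varepsilon)$.*

We call $T$ *admissible* if $\mathcal D_T\neq\emptyset$, and we assume that some horizon is admissible. All limits and suprema are taken over admissible horizons. The tolerance is needed because a condition such as $\sum_t y_t=T/2$ would otherwise make feasibility depend on the parity of $T$.

**Definition 3 (Long-Run Value).** *A fractional strategy assigns a load $x_t\in\operatorname{conv}X_{u_t}$ to every legal sequence $(u_1,\dots,u_t)$. Let $\varphi_T$ be the least worst-case cost of a fractional strategy that always satisfies (1) with $\varepsilon=0$. The long-run value is*

$$\gamma=\sup_T\varphi_T/T .$$

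The fractional strategies for a fixed horizon form a rational polytope. Hence $\varphi_T\in\mathbb Q\cup\{+\infty\}$ can be computed by linear programming. The next theorem shows that $\gamma$ describes the integer game.

**Theorem 1.** *Let $\varepsilon_0=2\Delta\sum_{u\in U}|X_u|$, and let $\varepsilon_T\geq\varepsilon_0$ with $\varepsilon_T=o(T)$. Then both $v_T(\varepsilon_T)/T$ and $\varphi_T/T$ converge to $\gamma$. The value $\gamma$ is $+\infty$ or lower semicomputable. If there are no universal rows, then $\gamma=\varphi_1$.*

*Proof.* We first round a fractional strategy online. For every move $u$ keep a vector $\delta^u\in\mathbb R^{X_u}$, initially zero. When $u$ is played, write the fractional answer as a convex combination of $X_u$ and add its coefficients to $\delta^u$. The entries now sum to $1$. Play a load whose entry is positive and subtract $1$ from that entry.

After each round the entries of $\delta^u$ sum to zero and exceed $-1$, so $\|\delta^u\|_1\le2|X_u|$. The two total loads therefore differ by at most $\varepsilon_0$ in every coordinate. This gives

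$$v_T(\varepsilon_T)\le\varphi_T+\varepsilon_0\le\gamma T+\varepsilon_0.\tag{2}$$

For the converse, fix an admissible $N$. Write an admissible $T$ as $s+qN$, where $s$ is the least admissible horizon congruent to $T$ modulo $N$. Then $s$ is bounded independently of $T$. The universal player may play a fixed element of $\mathcal D_s$, followed by any element of $\mathcal D_N$ with each move repeated $q$ times.

Suppose that $v_T(\varepsilon_T)$ is finite, and average the answers of an optimal strategy over each block of $q$ rounds. The result is a fractional strategy for horizon $N$. As $T\to\infty$, it violates (1) by $o(1)$ and costs at most $Nv_T(\varepsilon_T)/T+o(1)$. Compactness of the set of fractional strategies yields

$$\varphi_N/N\le\liminf_T v_T(\varepsilon_T)/T.$$

Together with (2), this proves both convergence statements.

If $\gamma$ is finite, Definition 3 exhibits it as the supremum of a computable sequence of rationals. If there are no universal rows, an optimal one-round fractional strategy can be used in every round. Thus $\varphi_T\le T\varphi_1$. ∎

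## 4 The Case of a Single Budget Constraint

Now let there be one universal row. After subtracting $\min_{u\in U}A^\forall u$ in each round, it reads

$$\sum_t s(u_t)\le Td .$$

Here $d\ge0$, and the *spending* $s(u)$ takes values $0=s_0<s_1<\dots<s_K$, called *levels*. A move is legal exactly if its spending does not exceed the remaining budget.

The *position* of the game is the pair of remaining rounds and remaining budget. A move $u$ subtracts $p(u)=(1,s(u))$ from it. We distinguish the directions

$$p_c=(1,s_c)\quad(0\le c\le K),\qquad p_{K+1}=(0,1),\qquad p_*=(1,d),$$

and call their indices *kinds*. If $d=s_c$, then $*$ is another name for $c$. Otherwise $*$ is an extra kind. The game starts at $Tp_*$.

**Definition 4 (Exchange).** *An exchange is a pair $(c,u)$ of a kind $c\ne K+1$ and a move $u$, where $s(u)=0$ is required if $c=0$. If $p(u)=p_c$, put $\ell=1$ and $\lambda=0$. Otherwise let $p_{c'}$ be the direction among $p_0,\dots,p_{K+1}$ whose slope is next to that of $p_c$, on the side opposite to $p(u)$. Define $\ell,\lambda>0$ by*

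$$p_c=\ell\,p(u)+\lambda\,p_{c'} .$$

Thus, from position $ap_c$, repeating $u$ for $a\ell$ rounds leads to position $a\lambda p_{c'}$. We call this a *phase*. It ends the game if $\lambda=0$ or $c'=K+1$.

**Definition 5 (Stable Family).** *Let $Z_u$, $u\in U$, be convex sets in a real vector space. A family of sets $W_c$, one for each kind and with $W_{K+1}\neq\emptyset$, is stable if every exchange $(c,u)$ satisfies*

$$W_c\subseteq\ell Z_u+\lambda W_{c'} .$$

*For $\lambda=0$ this is read as $W_c\subseteq Z_u$.*

Stability only refers to complete phases. The following lemma shows that it also protects against an opponent who changes her move whenever she likes. Let $\beta_T=Td-\sum_ts(u_t)$ denote the budget left at the end.

**Lemma 1.** *Let the family be stable and let $r^*\in W_*$. For every $T$ the existential player can choose $y_t\in Z_{u_t}$ online such that every legal play ends with*

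$$Tr^*-\sum_ty_t\in\beta_T\operatorname{conv}W_{K+1}.$$

*Proof.* He keeps a finite list of *tokens* $(a,c,r)$, each with a weight $a>0$, a kind $c$ and a vector $r\in W_c$. Initially there is the single token $(T,*,r^*)$. Between rounds he maintains three properties:

1. The sum of the $ap_c$ is the current position.
2. The sum of the $ar$ is $Tr^*$ minus his answers so far.
3. Apart from the extra kind, at most two consecutive kinds occur. While a token of the extra kind exists, only its two neighbors may occur besides it.

Suppose she makes a legal move $u$. He builds his answer in pieces. Let $\rho$ be the part of the round not yet handled, initially $1$. During this process the sum of the $ap_c$ will equal the old position minus $(1-\rho)p(u)$. Since the move is legal, this sum is at least $\rho\,p(u)$ in both coordinates.

While $\rho>0$, he selects a token. He takes the token of the extra kind if there is one. Otherwise let $s(u)=s_j$. If $j$ is at most the smallest kind present, he takes a token of the smallest kind. If not, then $j$ is at least the largest kind present, by property 3, and he takes a token of the largest kind.

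Let $(a,c,r)$ be the selected token. If $c=K+1$, all tokens would have this kind and the first coordinate of the sum would vanish. If $c=0<j$, all tokens would have kind $0$ and the second coordinate would vanish. Both contradict the bound $\rho\,p(u)$, so $(c,u)$ is an exchange.

Write $r=\ell y+\lambda r'$ by stability, and put $a'=\min(a,\rho/\ell)$. He makes the following changes:

- The weight of the token decreases by $a'$. A token of weight zero is deleted.
- If $\lambda>0$, the token $(a'\lambda,c',r')$ is created.
- The vector $a'\ell y$ is added to his answer, and $\rho$ decreases by $a'\ell$.

Both sums change as required, and the selection rule preserves property 3.

Every step except possibly the last deletes a token and creates at most one. The extra kind is never created. A token created from a numbered kind has a kind farther from $j$ than its parent. Hence the process terminates. The coefficients $a'\ell$ sum to $1$, so the answer lies in the convex set $Z_u$.

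At the end of the game the position is $(0,\beta_T)$. All tokens then have kind $K+1$, and their weights sum to $\beta_T$. Property 2 gives the claim. ∎

**Theorem 2.** *If there is one universal row and it has at most three levels, then $\gamma=\varphi_N/N$ for a horizon $N$ that can be computed from the input. In particular, $\gamma$ lies in $\mathbb Q\cup\{+\infty\}$ and can be computed.*

*Proof.* Every phase from kind $0$ or kind $K$ ends the game. If $K=2$, a phase from kind $1$ ends the game or leads to kind $0$ or $2$. So a play that starts at $Np_*$ and consists of phases has at most three of them. There are finitely many such plays, and their phase lengths are fixed rational multiples of $N$. Choose $N$ so that all these lengths are integers.

If $\varphi_N=+\infty$, we are done. Otherwise fix an optimal fractional strategy and put $r^*=(\varphi_N/N,b)$. Whenever one of these plays begins a phase at a position $ap_c$, insert the vector

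$$\frac1a\Big(Nr^*-\text{total load so far}\Big)$$

into $W_c$. In particular $r^*\in W_*$. Put $W_{K+1}=\{0\}$ and $Z_u=\operatorname{conv}X_u+\mathbb R^{m+1}_{\ge0}$.

To check stability, let $(c,u)$ be an exchange and $r\in W_c$. Continue the play that produced $r$ by the phase with move $u$. The loads in this phase sum to $a\ell x$ for some $x\in\operatorname{conv}X_u$. If the game goes on, then $r=\ell x+\lambda r'$ with $r'\in W_{c'}$. If it ends, then $r\ge\ell x$, because the strategy is feasible and costs at most $\varphi_N$. In that case $r\in\ell Z_u$.

For every $T$, Lemma 1 now provides answers in the sets $Z_u$ that sum to $Tr^*$. Each of them dominates a point of $\operatorname{conv}X_u$. Playing those points gives $\varphi_T\le T\varphi_N/N$. ∎

With four levels the argument breaks down, since phases can alternate between kinds $1$ and $2$ arbitrarily often. We now exploit this cycle.

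## 5 The Reduction from Matrix Products to a Repeated QIP

We treat two fixed uncertainty sets together:

$$u_t\in\{0,1,2,3,4\},\qquad \sum_tu_t\le T,\tag{3}$$

$$(u_t,u_t')\in\{0,1,2,3\}\times\{0,1\},\qquad \sum_tu_t\le T.\tag{4}$$

The first has one universal variable per round and $K=4$. The second has only four levels, so $K=3$. In both cases $d=1$, and the game starts at $Tp_1$. The *type* of a move is $u$, except that the move $(3,1)$ in (4) has type $4$. The types $0,1,2,3,4$ thus have spending $0,1,2,3,K$.

Let matrices $B_1,B_2\in\mathbb Q^{k\times k}$ and a vector $\xi\in\mathbb Q^k$ be given. For a nonempty word $\sigma=i_1\dots i_l$ over $\{1,2\}$, put $B_\sigma=B_{i_l}\cdots B_{i_1}$ and

$$F(\sigma)=(B_\sigma\xi)_1,\qquad\alpha=\sup_\sigma F(\sigma).\tag{5}$$

Assume that $\alpha$ is finite and that an integer $R\ge\max(1,|\alpha|,\|\xi\|)$ is given. Our goal is a repeated QIP with long-run value $\alpha$.

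We first make the matrices nonnegative. Write $B_i=B_i^+-B_i^-$ with $B_i^\pm\ge0$. Put $n=2k+1$ and

$$M_i=\mu\begin{pmatrix}1&0&0\\0&B_i^+&B_i^-\\0&B_i^-&B_i^+\end{pmatrix},\qquad\pi(\theta)=\begin{pmatrix}\theta\\ \xi\\-\xi\end{pmatrix}.$$

Here $\mu>0$ is rational and so small that all row sums are at most $1/4$. Index the coordinates of $\mathbb R^n$ by $0,\dots,2k$, and define $\eta\geq0$ by $\eta^\top w=w_0+w_{k+1}$. Then

$$\eta^\top M_\sigma\pi(\theta)=\mu^{l}\big(\theta-F(\sigma)\big).\tag{6}$$

Vectors in $\mathbb R^{3n+1}$ are written $(f,g_1,g_2,z)$ with $f,g_1,g_2\in\mathbb R^n$. To each type we assign a polyhedral cone:

$$\begin{aligned}
C_0&:\quad f\ge0,\quad z\ge0,\\
C_1&:\quad f\le g_1,\quad f\le g_2,\\
C_2&:\quad g_i\le M_if,\quad (g_i)_0\le\mu z,\quad \eta^\top g_i\ge0\qquad(i=1,2),\\
C_3&:\quad g_1\ge0,\\
C_4&:\quad g_2\ge0 .
\end{aligned}$$

Let $q$ be a common denominator of the vertices of the five polytopes $\{y\in C_j:\|y\|\le10R\}$, and put $L=10Rq$. A move of type $j$ must be answered by an integer vector $y\in C_j$ with $\|y\|\le L$. Let $Z_j$ be the convex hull of these answers. It contains $0$ and $q$ times each vertex of the $j$-th polytope. Hence

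$$\{y\in C_j:\|y\|\le10R\}\subseteq Z_j\subseteq C_j.\tag{7}$$

To express this rule by local constraints, add binary existential variables $\chi_0,\dots,\chi_4$ with

$$\sum_j\chi_j=1,\qquad \chi_1+2\chi_2+3\chi_3+K\chi_4=u.$$

For (4), also require $\chi_3\le1-u'$ and $\chi_4\le u'$. Then $\chi_j=1$ exactly when the move has type $j$. Each inequality $a^\top y\le0$ of $C_j$ is imposed as $a^\top y\le\|a\|_1L(1-\chi_j)$.

Finally, let $(f^\Sigma,g_1^\Sigma,g_2^\Sigma,z^\Sigma)=\sum_ty_t$. The linking rows, before adding the tolerance, are

$$\|f^\Sigma-T\pi(R)\|\le10R\,\beta_T,\qquad\|g_i^\Sigma-T\pi(R)\|\le10R\,\beta_T\quad(i=1,2),\tag{8}$$

and the objective is

$$z^\Sigma-10R\,\beta_T.\tag{9}$$

The unused budget $\beta_T=\sum_t(\sum_j\chi_{t,j}-u_t)$ is a sum of identical linear terms. So (8) consists of $6n$ linear rows, and we have obtained a repeated QIP. None of its data depend on $T$. A fractional strategy for it amounts to answering each move of type $j$ by a point of $Z_j$.

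**Theorem 3.** *For either uncertainty set (3) or (4), the constructed program has long-run value $\alpha$.*

*Proof.* Put $r(\theta)=(\pi(R),\pi(R),\pi(R),\theta)$.

*The existential player achieves $\alpha$.* Consider the cone

$$G=\{w\in\mathbb R^n:\eta^\top M_\sigma w\ge0\text{ for all nonempty }\sigma\}.$$

It satisfies $M_iG\subseteq G$, and $\pi(\alpha)\in G$ by (6). Define sets of vectors $r=(f,g_1,g_2,z)$ by

$$\begin{aligned}
W_0&=\{r: f=0,\ z=0,\ \|r\|\le4R\},\\
W_1&=\{r\in C_1:\|r\|\le R,\text{ and some }w\in G\text{ has }\|w\|\le R,\ w\le f,\ w_0\le z\},\\
W_2&=\{r\in C_2:\|r\|\le2R,\text{ and }g_i\in G,\ \|g_i\|\le R/2\text{ for }i=1,2\},\\
W_c&=\{r:g_1=g_2=0,\ \|r\|\le5(c-2)R\}\qquad(3\le c\le K),\\
W_{K+1}&=\{r:\|r\|\le10R\}.
\end{aligned}$$

We show that this family is stable. If type $j$ has spending $c$, then $W_c\subseteq Z_j$ by (7).

For every other exchange $(c,u)$, put $\delta=|c-s(u)|$ and $\kappa=(\delta+1)/\delta\le2$. If $c<K$, then $(\delta+1)p_c=p(u)+\delta p_{c'}$. If $c=K$, then $p_c=p(u)+\delta p_{K+1}$. Given $r\in W_c$ and a move of type $j$, we therefore need $y\in Z_j$ and $r'\in W_{c'}$ with

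$$(\delta+1)r=y+\delta r'\quad(c<K),\qquad r=y+\delta r'\quad(c=K).\tag{10}$$

For $r\in W_1$ with witness $w$, let $\hat r=(f,M_1w,M_2w,z)$. We have $M_iw\le M_if$, $(M_iw)_0=\mu w_0\le\mu z$ and $\eta^\top M_iw\ge0$. Moreover $M_iw\in G$ and $\|M_iw\|\le R/4$. Thus $2\hat r\in W_2$. The following table covers all remaining exchanges.

| $c$ | type $j$ | $c'$ | $y$ | $r'$ |
|---|---|---|---|---|
| $1$ | $0$ | $2$ | $2(r-\hat r)$ | $2\hat r$ |
| $1$ | $2$ | $0$ | $2\hat r$ | $2(r-\hat r)$ |
| $1$ | $3,4$ | $0$ | $(\delta+1)(f,0,0,z)$ | $\kappa(0,g_1,g_2,0)$ |
| $2$ | $0$ | $3$ | $3(0,g_1,g_2,0)$ | $\frac32(f,0,0,z)$ |
| $2$ | $1$ | $3$ | $(-R\mathbf 1,2g_1,2g_2,0)$ | $(2f+R\mathbf 1,0,0,2z)$ |
| $2$ | $2+i$, $i\in\{1,2\}$ | $1$ | $(\delta+1)r-\delta r'$ | $(\kappa g_i,\kappa g_i,\kappa g_i,R)$ |
| $3<K$ | $0,1,2$ | $4$ | $0$ | $\kappa r$ |
| $3<K$ | $4$ | $2$ | $2r$ | $0$ |
| $K$ | spending below $K$ | $K+1$ | $0$ | $r/\delta$ |

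Every line satisfies (10) and $\|y\|\le10R$. By (7), it remains to check $y\in C_j$ and $r'\in W_{c'}$.

- In lines 1 and 2, the $f$-part and the $z$-part of $r-\hat r$ vanish.
- In line 5, we have $y\in C_1$ because $\|2g_i\|\le R$.
- In line 6, the $g_i$-part of $y$ vanishes, and $w=\kappa g_i$ witnesses $r'\in W_1$.

The other memberships can be read off the definitions. So the family is stable.

The vector $r(\alpha)$ lies in $W_1$, with witness $\pi(\alpha)$. Lemma 1 gives a fractional strategy with

$$\Big\|Tr(\alpha)-\sum_ty_t\Big\|\le10R\,\beta_T.$$

It satisfies (8), and its cost (9) is at most $\alpha T$. Hence $\varphi_T\le\alpha T$ for every $T$.

*The universal player forces every $F(\sigma)$.* Let $\sigma=i_1\dots i_l$, $N=12^l$ and $\theta=\varphi_N/N$. Fix an optimal fractional strategy for horizon $N$. At any time, call $Nr(\theta)$ minus the answers given so far the *reserve*.

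If a play uses the whole budget, then by (8) and (9) its final reserve is $(0,0,0,z)$ with $z\ge0$. This vector lies in $C_1\cap C_2$. At a position $ap_j$ with $j\in\{1,2\}$, she could finish with $a$ moves of type $j$, which would use the whole budget. All answers to these moves lie in the convex cone $C_j$. Consequently,

$$\text{at a position }ap_j\text{ with }j\in\{1,2\},\text{ the reserve lies in }C_j.\tag{11}$$

She now plays $l$ cycles. Cycle $h$ starts at a position $\tau p_1$ and has two parts.

1. She makes $\tau/2$ moves of type $0$, reaching $(\tau/2)p_2$.
2. She makes moves of type $2+i_h$. If their spending is $3$, she makes $\tau/4$ of them and reaches $(\tau/4)p_1$. If it is $4$, she makes $\tau/6$ of them and reaches $(\tau/3)p_1$.

All these numbers are integers by the choice of $N$.

Let $f^{(h)}$ be the $f$-part of the reserve after $h$ cycles. Let $g^{(h)}$ be its $g_{i_h}$-part after the first part of cycle $h$. During the first part, $f$ and $z$ do not increase, by the definition of $C_0$. During the second part, $g_{i_h}$ does not increase. Hence (11) and $M_i\ge0$ give

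$$g^{(h)}\le M_{i_h}f^{(h-1)},\qquad f^{(h)}\le g^{(h)},\qquad\eta^\top g^{(h)}\ge0.$$

In the first cycle, (11) also gives $(g^{(1)})_0\le\mu N\theta$. Since $f^{(0)}=N\pi(R)$, and $M_{i_1}\pi(R)$ differs from $M_{i_1}\pi(\theta)$ only in coordinate $0$, we get $g^{(1)}\le NM_{i_1}\pi(\theta)$. By induction $g^{(l)}\le NM_\sigma\pi(\theta)$. With (6) this yields

$$0\le\eta^\top g^{(l)}\le N\mu^l\big(\theta-F(\sigma)\big).$$

Thus $\gamma\ge\theta\ge F(\sigma)$ for every $\sigma$, and so $\gamma=\alpha$. ∎

It remains to identify the numbers of the form (5). We use the Davis–Putnam–Robinson–Matiyasevich theorem [18], with $0\in\mathbb N$. It states that from an algorithm enumerating a set $S\subseteq\mathbb N^2$ one can compute an integer polynomial $P(\nu_1,\dots,\nu_J)$ such that $S$ is the projection of $\{\nu\in\mathbb N^J:P(\nu)=0\}$ to the first two coordinates.

**Lemma 2.** *Every lower semicomputable real $\alpha$ has the form (5). The data $B_1,B_2,\xi$ can be computed from an integer $a_0<\alpha$ and an algorithm enumerating the rationals below $\alpha$.*

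*Proof.* Take $P$ for the set $S=\{(\nu_1,\nu_2):a_0+\nu_12^{-\nu_2}<\alpha\}$, and put

$$H(\nu)=a_0+\nu_12^{-\nu_2}\big(1-P(\nu)^2\big).$$

If $P(\nu)\ne0$, then $H(\nu)\le a_0$. The values of $H$ at the zeros of $P$ are exactly the dyadic rationals in $[a_0,\alpha)$. Hence $\sup_{\nu\in\mathbb N^J}H(\nu)=\alpha$.

Let $\psi_1$ increase $\nu_1$ by one, and let $\psi_2$ shift the coordinates cyclically. Every point of $\mathbb N^J$ is reached from $0$ by a nonempty composition of these maps.

Let $\Phi$ be the vector of functions that lists first $H$, then the constant $1$, and then all products of some $2^{-\nu_j}$ with a monomial of degree at most $2\deg P+1$. The rational span of these functions is closed under composition with $\psi_1$ and $\psi_2$. Expanding gives rational matrices with $\Phi\circ\psi_i=B_i\Phi$. For $\xi=\Phi(0)$, the numbers $F(\sigma)$ are exactly the values of $H$. ∎

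Theorems 1 and 3 and Lemma 2 give the characterization.

**Corollary 1.** *The finite long-run values of repeated QIPs are exactly the lower semicomputable reals. Each of them occurs with the uncertainty set (3), and also with the four-level uncertainty set (4).*

**Corollary 2.** *The following hold for repeated QIPs with uncertainty set (3), and likewise for (4).*

*(a) No algorithm distinguishes $\gamma=0$ from $\gamma=1$.*

*(b) No algorithm converts these programs into repeated QIPs without universal rows, or with one row of at most three levels, while changing every finite long-run value by less than $1/2$.*

*(c) There is a program with finite $\gamma$ for which no computable function maps each rational $\delta>0$ to a horizon $T$ with $|v_T(\varepsilon_0)/T-\gamma|\le\delta$.*

*Proof.* Given a Turing machine, let $\alpha=1$ if it halts and $\alpha=0$ otherwise. The rationals below $\alpha$ can be enumerated uniformly in the machine. Apply Lemma 2 with $a_0=-1$, and then Theorem 3 with an integer $R\geq\max(1,\|\xi\|)$. This reduces the halting problem to (a).

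A conversion as in (b) would contradict (a), because Theorems 1 and 2 compute the value of the converted program.

For (c), take a lower semicomputable $\alpha$ that is not computable. Each $v_T(\varepsilon_0)$ can be computed by searching a finite game tree, so such a function would compute $\alpha$. ∎

## 6 The Role of Strict Feasibility

The rows (8) leave no linear slack when the whole budget is used. We show that slack for both players makes approximation possible, although the exact decision problem stays undecidable.

**Theorem 4.** *Suppose that some move $u^0$ satisfies $A^\forall u^0<b^\forall$ in every row. Suppose also that, for a given rational $\rho>0$, the program with $b-\rho\mathbf 1$ in place of $b$ has a finite long-run value. Then one can compute an integer $k$ such that*

$$0\le\gamma-\frac{\varphi_N}N\le\frac{2k\Delta}N\Big(1+\frac{2\Delta}\rho\Big)\qquad\text{for all }N>k.$$

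*In particular, $\gamma$ is a computable real. Whether $\gamma=0$ is undecidable for such programs, even with $\rho=1$ and uncertainty set (3) or (4).*

*Proof.* All horizons are admissible and all $\varphi_N$ are finite. Choose $k\ge|U|$ with

$$(k-|U|)(b^\forall-A^\forall u^0)\ge|U|\max_u\|A^\forall u-b^\forall\|\,\mathbf 1.\tag{12}$$

Let $T=q(N-k)$. The existential player simulates an optimal fractional strategy for horizon $N$. When a move $u$ occurs for the first time, the $(q+1)$-th time, the $(2q+1)$-th time and so on, he passes it to the simulation. He uses the answer for this occurrence and the next $q-1$ occurrences of $u$.

If $u$ occurs $T_u$ times in a legal play, it is passed on $\lceil T_u/q\rceil$ times. So at most $N-k+|U|$ moves are passed on, and the sum of $A^\forall u-b^\forall$ over them is at most the right-hand side of (12). Padding with $u^0$ to length $N$ therefore gives an element of $\mathcal D_N$. In particular, all simulated moves are legal.

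The real loads arise from $q$ copies of the $N$ simulated loads by omitting $qk$ of them. The two average loads thus differ by at most $\delta=2k\Delta/N$.

Now mix this strategy with a fractional strategy that is feasible for $b-\rho\mathbf 1$, giving the latter weight $\delta/(\delta+\rho)$. The mixture is feasible for $b$. Its cost per round is at most $\varphi_N/N+\delta+2\Delta\delta/\rho$. Letting $q\to\infty$ and using Theorem 1 proves the estimate.

For the last claim, take a program from Corollary 2(a) and turn its objective into a linking row with right-hand side $0$. Add an existential integer variable $\zeta_t\in[0,\lceil\Delta+\|b\|+1\rceil]$ to each round, subtract it in every linking row, and minimize $\sum_t\zeta_t$.

Setting every $\zeta_t$ to its upper bound shows that the second hypothesis holds with $\rho=1$. The first holds for a move of spending $0$. The new long-run value is $0$ exactly if the old program has $\varphi_N\le0$ for all $N$, that is, exactly if the old long-run value is $0$. ∎

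## 7 Example

An irrational value can be obtained without Lemma 2. Take the uncertainty set (3) and

$$B_1=B_2=\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix},\qquad\xi=\begin{pmatrix}1\\1\end{pmatrix},\qquad R=2,\qquad\mu=\frac16 .$$

The matrix is a rotation. It has infinite order, because its trace $6/5$ is not an algebraic integer. The orbit of $\xi$ is therefore dense in the circle of radius $\sqrt2$, and $\alpha=\sqrt2$.

Here $n=5$. Each round has one universal variable, 16 bounded integer variables and 5 binary variables, and there are 30 linking rows. By Theorem 3 the long-run value is $\sqrt2$. By Theorem 1, no repeated QIP with box uncertainty has this value.

The universal strategy is easy to follow. Only the letter $1$ is needed, so a word of length $l$ can be played with horizon $4^l$. For $l=6$ and $N=4096$, she plays 2048 zeros, then 1024 threes, then 512 zeros, then 256 threes, and so on. After each block of zeros she threatens to finish with twos. After each block of threes she threatens to finish with ones.

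These threats force the existential player to carry out one rotation per cycle. After six rotations we obtain

$$\frac{\varphi_{4096}}{4096}\ge(B_1^6\xi)_1=\frac{22049}{15625}\approx1.4111 .$$

Longer horizons bring $\varphi_T/T$ arbitrarily close to $\sqrt2\approx1.4142$. None reaches it, since every $\varphi_T$ is rational.

## 8 Conclusion

For a fixed horizon, polyhedral and box uncertainty are polynomially equivalent [7]. For a repeated round they are far apart. Boxes give computable rational long-run values, while a single budget with four levels gives every lower semicomputable real. Three levels do not suffice. The polytope therefore cannot be compiled into the round, even approximately.

Two questions remain open. The first concerns a single universal variable $u_t\in\{0,1,2,3\}$ under a budget, without the extra bit of (4). The universal player can still cycle there, but she no longer has a choice of letters. The second is to determine which computable reals occur under the hypotheses of Theorem 4.
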